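# Rooted k-connections with priced node capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frank showed that matroid intersection finds a cheapest subgraph of a digraph in which each node is reached from a root $r$ by $k$ edge-disjoint paths, at most $g(v)$ of which pass through any node $v$. We ask what happens if the capacities $g(v)$ are not given but must be bought, at non-decreasing unit prices. On $n$ nodes this problem can be approximated within $O(\log n)$, independently of $k$, and this order is best possible unless P = NP.

The bound comes from a theorem on the Steiner version, where $k$ edge-disjoint paths are required to each node of a terminal set $T$. If every edge of positive cost has an end in $T+r$, then a deterministic polynomial algorithm finds a solution of cost $O(\log|T|)$ times the optimum of the cut relaxation. This removes the factor $\log k$ from the ratio $O(\log k\log|T|)$ of Chan, Laekhanukit, Wei and Zhang and of Nutov.

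Under the same assumption, prescribing the in-degrees of the Steiner nodes turns the problem into matroid intersection. As a consequence, the Steiner version in arbitrary digraphs is fixed-parameter tractable in the number of Steiner nodes, with $k$ part of the input.

## 1 Introduction

Let $D=(V,A_0\cup A)$ be a loopless digraph with a root $r$ that no edge enters. Parallel edges are allowed and are listed individually in the input. The edges of $A_0$ are free, and those of $A$ have a cost $c:A\to\mathbf Q_+$. Let $T\subseteq V-r$ be a set of $n\ge 2$ **terminals**. The nodes outside $T+r$ are **Steiner nodes**.

A set $F\subseteq A$ is **feasible** if $A_0\cup F$ contains $k$ edge-disjoint $rt$-paths for each $t\in T$. We assume that $A$ is feasible. Call a set $X\subseteq V-r$ **relevant** if it meets $T$. Write $\varrho_F(X)$ for the number of edges of $F$ entering $X$, and $\varrho_x(X)$ for the sum of a vector $x$ over the edges entering $X$. By Menger's theorem, the feasible sets are the integer points of

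$$P:=\{x\in[0,1]^A:\ \varrho_x(X)\ge k-\varrho_{A_0}(X)\text{ for every relevant }X\}.$$

Let $\tau:=\min\{cx:x\in P\}$. Using flow variables, $P$ has a formulation of polynomial size.

**Theorem 1.1** (Frank [5]). *If every edge of $A$ has its head in $T$, then a feasible set of cost $\tau$ exists and can be found in polynomial time.*

In [5] Frank also joins edge- and node-connectivity by means of a capacity function $g$. A digraph is **rooted $(k,g)$-connected** if each node $t\neq r$ is reached by $k$ edge-disjoint $rt$-paths of which at most $g(v)$ pass through $v$, for every $v\ne r,t$. He proves that finding a cheapest such spanning subgraph is a matroid intersection problem.

There $g$ is part of the data. It is natural to let the designer choose it. Suppose that each node $v\ne r$ has prices $0\le\pi_v(1)\le\dots\le\pi_v(k)\le\infty$, and that capacity $g(v)$ costs $\pi_v(1)+\dots+\pi_v(g(v))$. The **priced $(k,g)$-connection problem** asks for a function $g$ and a rooted $(k,g)$-connected spanning subgraph of minimum total cost. Frank's problem is the case in which all prices are $0$ or $\infty$. We have not seen the priced problem considered before.

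Give each node $v\neq r$ a copy $v^+$ that takes over its outgoing edges, and add edges from $v$ to $v^+$ with costs $\pi_v(1),\dots,\pi_v(k)$. Take the original nodes other than $r$ as terminals. The new edges have Steiner heads, so Theorem 1.1 does not apply. The instance does satisfy a weaker condition:

$$\text{every edge of } A \text{ has at least one end in } T+r. \tag{1}$$

Such instances are called **quasi-bipartite**, and they include the set cover problem. For $k=1$, the ratio $O(\log n)$ is due to Hibi and Fujito [9] and to Friggstad, Könemann and Shadravan [6]. For general $k$ the best bound in the literature that we know of is the following. Chan et al. assumed (1) for the free edges as well, and Nutov removed this assumption.

**Theorem 1.2** (Chan, Laekhanukit, Wei and Zhang [1]; Nutov [13]). *Under (1), a cheapest feasible set can be approximated within $O(\log k\cdot\log n)$ in polynomial time.*

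Both proofs raise the connectivity by one unit at a time and pay a set cover factor for each unit. Our main result shows that this factor has to be paid only once.

**Theorem 1.3.** *Under (1), a deterministic polynomial algorithm finds a feasible set of cost $O(\log n)\cdot\tau$. The implied constant is absolute.*

Our second result extends the matroid approach of [5] and does not assume (1). Let $h$ be the number of Steiner nodes that are heads of edges of $A$, plus the number of ordered pairs of Steiner nodes joined by an edge of $A$. If there are $q$ Steiner nodes, then $h\le q^2$.

**Theorem 1.4.** *A cheapest feasible set can be found in time $\varphi(h)$ times a polynomial in the input size, for a function $\varphi$ that does not depend on $k$.*

The case $h=0$ is the algorithmic part of Theorem 1.1. For $k=1$, one can simply guess which Steiner nodes are used. For general $k$, the closest result we know of is the $O(kq\log n)$-approximation of Cohen, Kamma and Niklanovits [2].

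**Corollary 1.5.** *The priced $(k,g)$-connection problem on $n+1$ nodes can be approximated within $O(\log n)$ in polynomial time. For some $\varepsilon>0$, approximating it within $\varepsilon\log n$ is NP-hard when $k$ is part of the input. It is fixed-parameter tractable in the number of nodes having a price other than $0$ and $\infty$.*

Several of our tools are known. The families of Section 2 are variants of the halo families of Kortsarz and Nutov [11]. Buying many covers that share one edge is the spider method of Klein and Ravi [10]. Both are used in [1, 13], as is the halving count in Lemma 2.2. Growing dual variables on nested sets goes back to Fulkerson [7], and stopping at a budget to Goemans and Williamson [8].

The new ingredients in Theorem 1.3 are a level function that records all connectivity deficits at once (Section 2), a covering lemma that treats all levels together (Section 3), and a truncation of the fractional optimum that removes the remaining dependence on $k$ (Section 4). Section 5 contains the matroid result and the lower bounds.

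## 2 Preliminaries on level functions

In Sections 2–4 we assume (1). We also assume $c>0$, since edges of cost zero may be moved to $A_0$.

Let $F\subseteq A$ be the set of edges bought so far, and put $p_F(X):=k-\varrho_{A_0\cup F}(X)$. This function is supermodular. For $\ell:T\to\mathbf Z_+$ and a relevant set $X$, let $\ell(X):=\max\{\ell(t):t\in X\cap T\}$. We call $\ell$ a **level function** for $F$ if

$$p_F(X)\le\ell(X)\quad\text{for every relevant }X. \tag{2}$$

The function $\ell\equiv k$ always qualifies. If $\ell\equiv0$ qualifies, then $F$ is feasible.

A terminal $t$ is **active** if $\ell(t)>0$, and then its **weight** is $w(t):=2^{\ell(t)}$. The **potential** $\Psi(\ell)$ is the total weight of the active terminals.

For an active $t$, let $\mathcal H_t$ consist of the relevant sets $X$ such that $t\in X$, every other terminal in $X$ has level smaller than $\ell(t)$, and $p_F(X)=\ell(t)$. If $\mathcal H_t$ is empty, then $\ell(t)$ can be decreased by one without violating (2). We call $\ell$ **reduced** if no $\mathcal H_t$ is empty.

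**Lemma 2.1.** *Let $X\in\mathcal H_t$ and $Y\in\mathcal H_a$ have a common terminal, and let $\ell(a)\le\ell(t)$. Then $a\in X$, $X\cup Y\in\mathcal H_t$ and $X\cap Y\in\mathcal H_a$. In particular, $a=t$ or $\ell(a)<\ell(t)$.*

**Proof.** We have

$$\ell(t)+\ell(a)=p_F(X)+p_F(Y)\le p_F(X\cup Y)+p_F(X\cap Y)\le\ell(X\cup Y)+\ell(X\cap Y)\le\ell(t)+\ell(a),$$

so equality holds throughout. The only terminal of level $\ell(a)$ in $Y$ is $a$, and hence $a\in X$. The other assertions follow from the equalities and the definition of the families. •

Thus a nonempty $\mathcal H_t$ is a ring family, that is, it is closed under union and intersection. Its largest member is denoted by $H_t$.

The members of $\mathcal H_t$ are the sink sides of the minimum cuts of $(V,A_0\cup F)$ that separate $t$ from $r$ and from the other terminals of level at least $\ell(t)$. So flow computations decide whether $\mathcal H_t$ is empty, find $H_t$, and find the smallest member containing a given subset of $H_t$.

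An edge set **covers** a family if each member is entered by one of its edges.

**Lemma 2.2.** *Let $Q$ be a set of active terminals, and let $J\subseteq A-F$ cover $\mathcal H_t$ for each $t\in Q$. Then a level function $\ell'\le\ell$ for $F\cup J$ with $\Psi(\ell')\le\Psi(\ell)-w(Q)/4$ can be found in polynomial time.*

**Proof.** For $j\ge1$, let $\mathcal F_j$ be the family of relevant sets with $p_{F\cup J}(X)=\ell(X)=j$. By supermodularity and (2), if two members share a terminal, then their intersection is a member. Hence the minimal members have no terminals in common. They can be found by minimum cut computations.

In each minimal member choose a representative terminal of level $j$, outside $Q$ if possible. Suppose that the representative $t$ of $X$ lies in $Q$. Since $p_F(X)\le j=p_{F\cup J}(X)$, we have $p_F(X)=j$ and no edge of $J$ enters $X$. Thus $X\notin\mathcal H_t$, so $X$ contains a second terminal of level $j$, which also lies in $Q$. Therefore at most half of the terminals of level $j$ in $Q$ are representatives.

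Decrease by one the level of each terminal of $Q$ that is not a representative. A relevant set with $p_{F\cup J}(X)=\ell(X)\ge1$ contains a representative of level $\ell(X)$, so (2) holds for $\ell'$ and $F\cup J$. The lowered terminals have total weight at least $w(Q)/2$, and each loses at least half of its weight. •

## 3 Covering ring families of different levels

Fix $F$, a reduced level function $\ell$, a nonempty set $R$ of active terminals, and a rational $\beta>0$. The **budget** of $t\in R$ is $b(t):=\beta w(t)$. In this section, an edge means an edge of $A-F$.

**Theorem 3.1.** *One of the following can be found in polynomial time.*

*(i) A nonempty set $Q\subseteq R$ and a set $J\subseteq A-F$ that covers $\mathcal H_t$ for each $t\in Q$, with $c(J)\le7b(Q)$.*

*(ii) A function $y\ge0$ on $\bigcup_{t\in R}\mathcal H_t$ with $\sum_X y(X)\ge b(R)/2$, such that $\sum[y(X):e\text{ enters }X]\le4c(e)$ for every edge $e$.*

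### 3.1 The growing procedure

Start with $y\equiv0$. Treat the terminals of $R$ one by one, in non-decreasing order of level. The **phase** of $t$ maintains a growing set $X\in\mathcal H_t$, which is initially the smallest member. The final value of $X$ is the **ball** $B_t$. We also build a rooted forest on the treated terminals.

When $y(X)$ is raised by $\varepsilon$ in the phase of $t$, we say that $t$ **spends** $\varepsilon$ and **charges** $\varepsilon$ to each edge entering $X$. An edge is **inner** for $t$ if both of its ends lie in $H_t$. A charge made by $t$ is **inner** if the edge is inner for $t$, and **outer** otherwise.

An edge $e$ that is inner for $t$ is **cheap** for $t$ if some earlier terminal $a$ with $b(a)\ge c(e)$ made a positive inner charge to $e$. We call $a$ a **witness**.

The phase of $t$ repeatedly applies the first applicable rule below.

1. *Absorb.* If $X$ contains an earlier terminal $a$ that has no parent, make $a$ a child of $t$ and replace $X$ by $X\cup B_a$.
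2. *Halt.* If $t$ has spent $b(t)$, or if the total budget of its children exceeds $2b(t)$, end the phase. In the latter case $t$ is **crowded**.
3. *Grow.* Suppose that an inner edge $e=uv$ enters $X$, and that either $e$ is cheap or $t$ has charged $c(e)$ to it. Replace $X$ by the smallest member of $\mathcal H_t$ containing $X+u$.
4. *Raise.* Raise $y(X)$ until $t$ has spent $b(t)$, or Rule 3 becomes applicable, or the outer charges to some edge, summed over all terminals, reach its cost. Whenever the last event occurs, put $B_t:=X$ and stop the whole procedure **with success**.

Rule 1 keeps $X$ in $\mathcal H_t$ by Lemma 2.1. Each application of Rule 1 adds an edge to the forest, each application of Rule 3 enlarges $X$, and Rule 4 is never applied twice in a row. So the procedure is polynomial. By Rule 1 and Lemma 2.1,

$$\text{if }a\text{ is a proper descendant of }t,\text{ then }\ \ell(a)<\ell(t),\quad B_a\subseteq B_t,\quad H_a\subseteq H_t. \tag{3}$$

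Since $r\notin H_t$, condition (1) gives

$$\text{every inner edge has a terminal end.} \tag{4}$$

**Lemma 3.2.** *If the procedure ends without success, then $y$ satisfies (ii).*

**Proof.** Each terminal has at most one parent, so the crowded terminals have total budget at most $b(R)/2$. Every other terminal spends its whole budget. This gives the first inequality.

The outer charges to an edge $e$ total less than $c(e)$. Consider the terminals $t$ that make a positive inner charge to $e$. By (4) their sets $H_t$ have a common terminal, so their levels are distinct by Lemma 2.1. Each of them charges at most $\min\{b(t),c(e)\}$.

Budgets double from one level to the next, so those with $b(t)<c(e)$ contribute at most $2c(e)$ in total. At most one has $b(t)\ge c(e)$. Indeed, after the first such terminal, $e$ is cheap for every later terminal for which it is inner, and a cheap edge is never charged. Hence the total charge to $e$ is at most $4c(e)$. •

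### 3.2 Extracting a cover

Call the applications of Rules 1 and 3 **steps**. In the phase of $t$, let $X_0$ be the initial set and $X_i$ the set after step $i$. The **index** of $v\in B_t$ is the least $i$ with $v\in X_i$.

If $v$ has index $i>0$, we define its **predecessor** $v'\in X_{i-1}$ as follows. If step $i$ grows along an edge, then $v'$ is the head of that edge. If step $i$ absorbs $a$, then $v'=a$. The **trace** of $v$ consists of step $i$ followed by the trace of $v'$. A node of index $0$ has an empty trace.

**Lemma 3.3.** *The edges used by the growing steps in the trace of a node $v\in B_t$ have total cost at most $6b(t)$.*

**Proof.** Suppose that step $i$ of the trace uses an edge $e$ that is not cheap, and that the head of $e$ has index $i'$. Then $t$ charged $c(e)$ to $e$ while the current set was one of $X_{i'},\dots,X_{i-1}$. The next step of the trace, if there is one, is step $i'$. So these ranges are disjoint for different steps of the trace, and the edges in question cost at most $b(t)$ in total.

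Now consider a step that uses a cheap edge $e$, and fix a witness $a$. Let $\hat a$ be the root of the tree containing $a$ at the start of the phase of $t$. **Assign** the step to $\hat a$. By (3), we have $c(e)\le b(\hat a)$, both ends of $e$ lie in $H_{\hat a}$, and the head of $e$ lies in $B_{\hat a}$.

After this step, $X$ contains both ends of $e$. Hence $\hat a\in X$, by (4) and Lemma 2.1. Since Rule 1 has priority, $\hat a$ is a child of $t$ before any further growing step.

It follows that at most one step assigned to $\hat a$ precedes the absorption of $\hat a$. Also, the trace contains at most one step assigned to $\hat a$ that comes after the absorption. This is because the edge of such a step has its head in $B_{\hat a}$, so the trace continues at the absorbing step or at an earlier one. Thus the trace contains at most two steps assigned to $\hat a$.

At the last growing step of the phase, the children of $t$ have total budget at most $2b(t)$, by Rule 2. All earlier cheap steps are assigned to these children, so those in the trace cost at most $4b(t)$. If the last growing step is cheap, it costs at most $b(t)$. The three bounds add up to $6b(t)$. •

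A cover for $t$ may pass through the balls of some descendants. The next lemma shows that it can serve those descendants too, so that their budgets pay for the passage. The set $Z$ will be used to keep different covers from drawing on the same budget.

**Lemma 3.4.** *Let $Z$ be a set of treated terminals. For each treated $t$ and each $v\in B_t$, one can find in polynomial time a set $Q\ni t$, a set $J$ of edges with both ends in $B_t$, and a node $v^*$ with the following properties.*

*(a) Each $q\in Q$ is $t$ or a descendant of $t$, and the forest path from $t$ to $q$ avoids $Z-t$.*

*(b) Either $v^*=v$, or $v^*$ is a proper descendant of $t$ belonging to $Z$.*

*(c) For $q\in Q$, every member of $\mathcal H_q$ entered by no edge of $J$ contains $v^*$.*

*(d) $c(J)\le6b(Q)$.*

**Proof.** We use induction on the order of the terminals and, for fixed $t$, on the index $i$ of $v$. The construction will also ensure that $Q-t$ lies in the subtrees of the children absorbed in the first $i$ steps. In particular, $Q\subseteq X_i$.

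If $i=0$, take $Q=\{t\}$, $J=\emptyset$ and $v^*=v$. Otherwise let $(Q',J',v'^*)$ be the triple for the predecessor $v'$. If $v'^*$ is a proper descendant of $t$ in $Z$, the same triple serves for $v$. So assume that it is not. Then $v'^*=v'$.

*Case 1: step $i$ grows along $e=uv'$.* Take $Q=Q'$, $J=J'+e$ and $v^*=v$. Let $q\in Q$, and let $Y\in\mathcal H_q$ be entered by no edge of $J$. Then $v'\in Y$, and hence $u\in Y$. The sets $Y$ and $X_{i-1}$ share the terminal $q$, so $X_{i-1}\cup Y\in\mathcal H_t$ by Lemma 2.1. This set contains $X_{i-1}+u$, and therefore it contains $X_i$. Since $v\in X_i-X_{i-1}$, we get $v\in Y$.

*Case 2: step $i$ absorbs $a=v'$.* Then $a\notin Z$ and $v\in B_a$. Let $(Q'',J'',v^*)$ be the triple for $a$ and $v$. Take $Q=Q'\cup Q''$ and $J=J'\cup J''$, with this $v^*$. The sets $Q'$ and $Q''$ are disjoint.

Property (c) is inherited for $q\in Q''$. Let $q\in Q'$, and let $Y\in\mathcal H_q$ be entered by no edge of $J$. Then $a\in Y$. As $a\ne q$, we have $\ell(a)<\ell(q)$, and so $Y\cap B_a\in\mathcal H_a$. The edges of $J''$ lie inside $B_a$, so any of them that entered $Y\cap B_a$ would enter $Y$. Hence $v^*\in Y\cap B_a$.

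Properties (a) and (b) are immediate in both cases. Finally, $J$ consists of edges from the trace of $v$, together with sets $J''$ belonging to distinct children of $t$. The corresponding sets $Q''$ are disjoint and avoid $t$. So (d) follows from Lemma 3.3 and induction. The construction makes at most one recursive call for each child, so it is polynomial. •

**Proof of Theorem 3.1.** By Lemma 3.2, we may assume that the procedure stops with success at an edge $e=uv$. Let $Z$ be the set of terminals that made a positive outer charge to $e$. Then $Z\ne\emptyset$ and $c(e)\le b(Z)$. For each $t\in Z$ we have $v\in B_t$ and $u\notin H_t$.

For $t\in Z$, let $(Q_t,J_t,v_t^*)$ be the triple that Lemma 3.4 gives for $t$ and $v$. By (a), the sets $Q_t$ are pairwise disjoint. Put

$$Q:=\bigcup_{t\in Z}Q_t,\qquad J:=\{e\}\cup\bigcup_{t\in Z}J_t.$$

Since $Z\subseteq Q$, we have $c(J)\le7b(Q)$.

Suppose that $q\in Q_t$ and that some $Y\in\mathcal H_q$ is entered by no edge of $J$. We claim that $v\in Y$.

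First suppose that $Y$ contains no terminal of $Z-q$. By (c), $v_t^*\in Y$. If $v^*_t\neq v$, then $v_t^*\in Z-t$ by (b), and $v_t^*\ne q$ by (a), which is impossible. So $v\in Y$.

Otherwise choose $a\in Y\cap(Z-q)$ of smallest level. Then $\ell(a)<\ell(q)$, so $Y\cap B_a\in\mathcal H_a$. No edge of $J_a$ enters this set, and hence $v_a^*\in Y$. By (3) and the choice of $a$, the node $v_a^*$ is not a proper descendant of $a$ in $Z$. So $v_a^*=v$, which proves the claim.

Now $Y\subseteq H_q\subseteq H_t$ and $u\notin H_t$. Thus $e$ enters $Y$, a contradiction. Hence $Q$ and $J$ satisfy (i). • •

## 4 The approximation algorithm

### 4.1 Truncating the fractional optimum

Fix an optimal $x\in P$. Since $x\le1$, its restriction $x_F$ to $A-F$ satisfies $\varrho_{x_F}(X)\ge p_F(X)$ for every relevant $X$.

Order the edges of $A$ by non-increasing cost. Represent them, in this order, by consecutive intervals $I_e$ of length $x(e)$ on the half-line $[0,\infty)$. Let $\gamma(s):=c(e)$ for $s\in I_e$, and let $\gamma(s):=0$ beyond the last interval. Then $\gamma$ is non-increasing and $\int_0^\infty\gamma=\tau$. For an integer $m\ge1$, put

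$$\Gamma_m:=\int_{m/4}^{3n^2m}\gamma(s)\,ds.$$

A point $s$ contributes to $\Gamma_m$ only if $s/(3n^2)\le m\le4s$. Therefore

$$\sum_{m\ge1}\frac{\Gamma_m}{m}\le\bigl(1+\ln(12n^2)\bigr)\tau. \tag{5}$$

**Lemma 4.1.** *Suppose that $p_F(X)\le m$ for every relevant $X$. Then there is a vector $z\ge0$ on $A-F$ such that $cz\le\Gamma_m$ and $\varrho_z(X)\ge p_F(X)-m/4$ for every relevant $X$.*

**Proof.** Give capacity $1$ to the edges of $A_0\cup F$ and capacity $x(e)$ to each $e\in A-F$. For a terminal $t$, this network has an $rt$-flow of value $k$, and $A_0\cup F$ alone carries one of value at least $k-m$.

Augment the latter flow, if necessary, to value $k$. This can be done with simple paths in its residual network whose total value is at most $m$. By (1), a simple $rt$-path has at most $2n$ edges of $A-F$. So the resulting flow puts a total of at most $2nm$ on $A-F$.

Let $x'$ be the coordinatewise maximum of these $n$ flows on $A-F$. Then $x'\le x_F$, the coordinates of $x'$ sum to at most $2n^2m$, and $\varrho_{x'}(X)\ge p_F(X)$ for every relevant $X$.

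Let $z(e)$ be the smaller of $x'(e)$ and the length of $I_e\cap[m/4,\infty)$. Passing from $x'$ to $z$ removes a total of at most $m/4$, which gives the cut inequalities. Since $\gamma$ is non-increasing,

$$cz\le\int_{m/4}^{m/4+2n^2m}\gamma\le\Gamma_m.\qquad\bullet$$

### 4.2 Proof of Theorem 1.3

Let $L:=\lceil\log_2(2n)\rceil$. Start with $F=\emptyset$ and $\ell\equiv k$.

Each iteration begins by making $\ell$ reduced. If $\Psi:=\Psi(\ell)$ is zero, then $F$ is feasible and we stop. Otherwise let $m:=\lfloor\log_2\Psi\rfloor\ge1$. No level exceeds $m$. Define $R$ and $\theta_m$ as follows.

- If $m<2L$, let $R$ be the set of all active terminals, and let $\theta_m:=\tau$.
- If $m\ge2L$, let $R:=\{t:\ell(t)\ge m/2\}$, and let $\theta_m:=4\Gamma_m/m$.

In the second case, the active terminals outside $R$ have total weight at most $n2^{m/2}\le2^{m-1}$. So in both cases $w(R)\ge\Psi/2$.

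In both cases there is also a vector $\bar z\ge0$ on $A-F$ such that $c\bar z\le\theta_m$ and $\varrho_{\bar z}(X)\ge1$ for all $X\in\mathcal H_t$ with $t\in R$. In the first case take $x_F$. In the second take $4z/m$, with $z$ from Lemma 4.1. In particular, $\theta_m>0$.

Apply Theorem 3.1 with $\beta:=9\theta_m/w(R)$, so that $b(R)=9\theta_m$. Outcome (ii) would give

$$\tfrac92\theta_m\le\sum_Xy(X)\le\sum_Xy(X)\varrho_{\bar z}(X)\le4c\bar z\le4\theta_m,$$

which is impossible. So we obtain $Q$ and $J$ as in (i). Add $J$ to $F$, and lower $\ell$ by Lemma 2.2. If $\Psi'$ is the new potential, then $w(Q)\le4(\Psi-\Psi')$, and hence

$$c(J)\le63\,\theta_m\frac{w(Q)}{w(R)}\le504\,\theta_m\frac{\Psi-\Psi'}{\Psi}. \tag{6}$$

Every iteration decreases the sum of the levels, so there are at most $kn$ iterations. Since $k$ is at most the number of edges, the algorithm is polynomial.

Consider the iterations with a fixed value of $m$. All but the last of them together decrease the potential by less than $2^m$, and each of them starts with $\Psi\ge2^m$. The last one has $(\Psi-\Psi')/\Psi\le1$. By (6), these iterations cost at most $1008\,\theta_m$ in total. Summing over $m$ and using (5), we get

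$$c(F)\le1008\bigl(2L+4+4\ln(12n^2)\bigr)\tau=O(\log n)\cdot\tau.\qquad\bullet$$

## 5 Prescribed in-degrees via matroid intersection

### 5.1 The two matroids

We use two theorems of Edmonds [3, 4]. First, let $\hat f$ be a non-negative, integer-valued, monotone function on the nonempty subsets of a ground set, and suppose that it is submodular on intersecting pairs. Then $\{x:0\le x\le1,\ x(J)\le\hat f(J)\text{ for all }J\neq\emptyset\}$ is the independent set polytope of a matroid. Second, the intersection of two independent set polytopes is integral, and a cheapest common independent set of a given size can be found in polynomial time.

The next theorem follows the pattern of [5, Theorem 3.4]. The additional observation is that, under (1), two subsets of $V-r$ that induce a common edge of $A$ share a terminal.

**Theorem 5.1.** *Assume (1). Let $d:V-r\to\mathbf Z_+$, and suppose that*

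$$P_d:=\{x\in P:\varrho_x(v)=d(v)\text{ for all }v\in V-r\}$$

*is nonempty. Then $P_d$ is the convex hull of the incidence vectors of the common independent sets of size $d(V-r)$ of two matroids on $A$. Both matroids have polynomial independence oracles.*

**Proof.** Let $i_x(X)$ be the sum of $x$ over the edges induced by $X$. Under the degree equations we have $\varrho_x(X)=d(X)-i_x(X)$. So the cut inequalities become

$$i_x(X)\le f(X):=d(X)+\varrho_{A_0}(X)-k\quad\text{for every relevant }X. \tag{7}$$

The function $f$ is submodular. It is non-negative on relevant sets because $P_d\ne\emptyset$.

Let $A^*$ be the set of edges of $A$ whose tail is not $r$. For $\emptyset\ne J\subseteq A^*$, let $\hat f(J)$ be the minimum of $f(X)$ over the relevant sets $X$ that induce all edges of $J$. This function is monotone. For $x\ge0$, the inequalities $x(J)\le\hat f(J)$ are equivalent to (7).

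Suppose that $J$ and $J'$ share an edge, and let $X$ and $X'$ attain the two minima. By (1), the common edge has a terminal end, so $X\cap X'$ is relevant. Hence

$$\hat f(J)+\hat f(J')\ge f(X\cap X')+f(X\cup X')\ge\hat f(J\cap J')+\hat f(J\cup J').$$

So $\hat f$ defines a matroid on $A^*$. Let $M_1$ be its direct sum with the free matroid on $A-A^*$. Let $M_2$ be the partition matroid that allows at most $d(v)$ edges entering each node $v$. Then $P_d$ is the face $x(A)=d(V-r)$ of the intersection of the two independent set polytopes.

To test a set with incidence vector $x$ for independence in $M_1$, minimize the submodular function $f-i_x$ over the subsets of $V-r$ containing $t$, for each terminal $t$. •

**Proof of Theorem 1.4.** Move the edges of $A_0$ that have terminal heads to $A$, with cost zero. This does not change $h$. Minimize $cx$ over $P$, subject to the integrality of the following $h$ quantities:

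- $\varrho_x(s)$, for each Steiner node $s$ that is the head of an edge of $A$;
- the sum of $x$ over the edges from $s$ to $s'$, for each ordered pair of Steiner nodes joined by an edge of $A$.

This is a mixed integer program of polynomial size with $h$ integer variables. Lenstra's algorithm [12] solves it in time $\varphi(h)$ times a polynomial. Every feasible edge set gives a solution of this program. So it suffices to turn an optimal solution $x$ into an edge set of cost at most $cx$.

Within each class of parallel edges of $A$ between two Steiner nodes, shift the value of $x$ onto the cheapest edges. Then $x$ is $0$ or $1$ on each of these edges. Buy those of value $1$, moving them to $A_0$, and delete the others. Now (1) holds, and $\varrho_x(s)$ is still an integer for each Steiner node $s$.

Next treat the terminals $t$ one at a time. Take an acyclic $rt$-flow of value $k$, with capacities $x$ on $A$ and $1$ on $A_0$. Decrease $x$ to the flow values on the edges entering $t$. The flow shows that the inequalities of the relevant sets containing $t$ still hold, and no other inequality is affected. Afterwards $\varrho_x(t)=k$.

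Now $d(v):=\varrho_x(v)$ is an integer for every $v\in V-r$, and $x\in P_d$. By Theorem 5.1, weighted matroid intersection finds an integer point of $P_d$ of no greater cost. •

### 5.2 Priced capacities and lower bounds

**Proof of Corollary 1.5.** Split the nodes as in the introduction. Put the edges of price $0$ in $A_0$ and omit those of price $\infty$. Since the prices are non-decreasing, the $j$ cheapest edges from $v$ to $v^+$ cost exactly as much as capacity $j$ at $v$. Edge-disjoint $rt$-paths in the split digraph correspond to edge-disjoint $rt$-paths of the original digraph that respect the purchased capacities.

The split instance satisfies (1). Its parameter $h$ is the number of nodes with a price other than $0$ and $\infty$. So Theorems 1.3 and 1.4 give the two algorithms.

For the lower bound, take a set cover instance with $M$ sets, and put $k:=M+1$. Create a node for each set, entered by $k$ edges from $r$. For each element $t$, lying in $m_t$ sets, create a node entered by two edges from each of these sets and by $k-m_t-1$ edges from $r$. All edges are free. At every node the first unit of capacity is free, and each further unit costs $1$.

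We may assume that $g\ge1$. The maximum number of admissible $rt$-paths to an element $t$ is

$$k-m_t-1+\sum_{S\ni t}\min\{g(S),2\}.$$

This is at least $k$ exactly when some set containing $t$ has capacity at least $2$. So the optimum equals the minimum size of a set cover. For some $\varepsilon>0$, it is NP-hard to approximate set cover within $\varepsilon$ times the logarithm of the instance size [14]. •

The same hardness shows that the order of the ratio in Theorem 1.3 cannot be improved unless P = NP. Theorem 1.1 also holds for openly disjoint paths [5]. In contrast, Theorem 1.4 does not extend to them unless P = NP.

**Proposition 5.2.** *If $k$ openly disjoint paths are required to each terminal, with $k$ part of the input, then the problem is NP-hard even with a single Steiner node.*

**Proof.** Take a set cover instance with $M$ sets, and put $k:=M+1$. Each set is a terminal, entered by $k$ free edges from $r$, and it sends an edge of cost $1$ to the Steiner node $s$.

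Each element $t$ is a terminal entered by exactly $k$ free edges: one from $s$, one from each set not containing $t$, and the remaining ones from $r$. The paths to $t$ must use all of these edges. So the path through $s$ must come from a set containing $t$, and any bought edge from such a set suffices. Hence the feasible edge sets correspond to the set covers. •

## 6 Conclusion

Letting the capacities in the rooted $(k,g)$-connection problem be bought raises its approximation threshold from $1$ to $\Theta(\log n)$, with an upper bound that does not depend on $k$. The same upper bound holds, relative to the cut relaxation, for every rooted Steiner instance whose costly edges each have an end in $T+r$. In these instances the only obstacle to an exact algorithm is the choice of the in-degrees of the Steiner nodes. Once they are fixed, matroid intersection applies.

We made no attempt to optimize the constant in Theorem 1.3. It remains open whether the ratio $(1+o(1))\ln n$ can be reached for all $k$.

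## References

[1] C.-H. Chan, B. Laekhanukit, H.-T. Wei and Y. Zhang, *Polylogarithmic approximation algorithm for k-connected directed Steiner tree on quasi-bipartite graphs*, APPROX/RANDOM (2020), 63:1–63:20.

[2] S. Cohen, L. Kamma and A. Niklanovits, *A new approach for approximating directed rooted networks*, arXiv:2407.07543 (2024).

[3] J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, in: Combinatorial Structures and their Applications, Gordon and Breach (1970), 69–87.

[4] J. Edmonds, *Matroid intersection*, Annals of Discrete Math. 4 (1979), 39–49.

[5] A. Frank, *Rooted k-connections in digraphs*, EGRES Technical Report TR-2006-07; Discrete Appl. Math. 157 (2009), 1242–1254. Theorem numbers refer to the report.

[6] Z. Friggstad, J. Könemann and M. Shadravan, *A logarithmic integrality gap bound for directed Steiner tree in quasi-bipartite graphs*, SWAT (2016), 3:1–3:11.

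[7] D.R. Fulkerson, *Packing rooted directed cuts in a weighted directed graph*, Math. Programming 6 (1974), 1–13.

[8] M.X. Goemans and D.P. Williamson, *A general approximation technique for constrained forest problems*, SIAM J. Comput. 24 (1995), 296–317.

[9] T. Hibi and T. Fujito, *Multi-rooted greedy approximation of directed Steiner trees with applications*, Algorithmica 74 (2016), 778–786.

[10] P.N. Klein and R. Ravi, *A nearly best-possible approximation algorithm for node-weighted Steiner trees*, J. Algorithms 19 (1995), 104–115.

[11] G. Kortsarz and Z. Nutov, *Approximating k-node connected subgraphs via critical graphs*, SIAM J. Comput. 35 (2005), 247–257.

[12] H.W. Lenstra, Jr., *Integer programming with a fixed number of variables*, Math. Oper. Res. 8 (1983), 538–548.

[13] Z. Nutov, *On rooted k-connectivity problems in quasi-bipartite digraphs*, arXiv:2009.10160 (2020).

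[14] R. Raz and S. Safra, *A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP*, STOC (1997), 475–484.
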